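\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{Proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\OS}{\mathrm{OS}_{\mathrm{opt}}}
\newcommand{\US}{\mathrm{US}_{\mathrm{opt}}}

\begin{document}

\title{A short proof of the Wenczel--Hill dual formulation for continuous-time tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual formulation of Wenczel and Hill for overshoot and related tracking
measures rests on a formula for the conjugate of a cost $\sup_t F_t(e(t))$ on
$C_0(\R_+)$. We prove this formula under their hypotheses (interval sublevel
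sets whose endpoints may be infinite and may jump, with the usual convention
for the value at a jump). The nearly maximising signals are given by one
explicit integral, so no selection theorem or repair of individual jumps is
needed. Short proofs are also given of their duality theorem, under the same
interior-point condition, and of their theorem on oscillatory poles and zeros.
The overshoot part of the latter needs a proviso when the reference input
starts at a negative value.
\end{abstract}

\section{Introduction}

This paper concerns the best tracking performance that a rational stabilising
controller can deliver for a given scalar plant and reference input. Wenczel
and Hill \cite{WH}, extending the discrete-time theory of \cite{HEHW},
expressed this limit as a finite-dimensional maximum involving the conjugate of
the cost. Their main theorem \cite[Theorem 4.1]{WH} evaluates the conjugate for
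a class of costs that includes overshoot, undershoot and maximum amplitude, and
that allows hard time-domain bounds. Our purpose is to simplify its proof. The
theorem is restated below as Theorem~\ref{thm:main}, and Appendix~A contains
the whole argument.

The task is to maximise $\int e\,d\mu$ over signals confined between a lower
and an upper bound. The signal should follow the upper bound where $\mu$ is
positive and the lower bound where $\mu$ is negative. It must also be
continuous and decay, although the bounds may jump, touch each other or be
infinite. In \cite{WH} these requirements are met in turn. A Hahn decomposition
is approximated by compact and open sets, the bounds are joined by a partition
of unity, a segment is inserted at every jump, and another segment cuts off the
tail. The case of equality in the jump condition needs a further modification,
which is only indicated there.

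The closest general result is Rockafellar's formula for the support function of
a set of continuous selections \cite[Theorem 6]{R71}, extended to noncompact
domains by Perkki\"o \cite[Theorem 1]{Per}. It covers vector-valued signals,
and it can be applied here once the bounds have been made semicontinuous and a
feasible signal has been found. The proof in \cite{Per} combines a measurable
interchange theorem, Lusin's theorem, Michael's selection theorem \cite{Mic}
and a partition of unity.

We write the signals down instead. In the $(t,x)$--plane, take a weighted
quotient of the distances to the two forbidden regions, equal to $1$ below the
lower bound and $-1$ above the upper one, and integrate it in $x$. The quotient
has at most one discontinuity on each vertical line, so the integral is
continuous in $t$. Varying the weight moves the signal to either bound. Beyond
this, we use only the Hahn decomposition, the density of continuous functions
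in $L^1$, and the bounded and monotone convergence theorems.

The unweighted quotient comes from the standard metric proof of Urysohn's
lemma. The existence of some continuous function between semicontinuous bounds
is Hahn's insertion theorem \cite{Hahn}, which we do not assume. The reduction
to sublevel sets, and the idea of switching between the bounds with a
continuous weight, are retained from \cite{WH}. The simplification comes from
integrating the weighted quotient.

So that the passage from the control problem to its dual is complete, we also
reprove the duality statement \cite[Proposition 3.3]{WH} and the result on
pole/zero locations \cite[Theorem 4.5]{WH}, the latter with the correction
explained in Remark~\ref{rem:sign}. The tools here are classical. Uniqueness of
the Laplace transform replaces the rational approximation argument of
\cite[Appendix B]{WH}, and the Pringsheim--Landau principle (see
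\cite[Chapter II]{Wid}) identifies the slowest mode of a dual signal.

\section{Mathematical Preliminaries}

\subsection{basic notation}\label{sec:notation}

Let $\R_+=[0,\infty)$, and let $C_0=C_0(\R_+)$ be the space of continuous real
functions tending to zero at infinity, with the supremum norm. Its dual is the
space $\mathbf M$ of finite signed Borel measures on $\R_+$, with pairing
$\la\mu,e\ra=\int e\,d\mu$ and norm $\|\mu\|=|\mu|(\R_+)$. An integrable
function $e^*$ is identified with the measure $e^*(t)\,dt$, and $\delta$ is the
unit mass at $0$. The function $\iota_T$ is $0$ on $T$ and $+\infty$ elsewhere,
and $x_+=\max\{x,0\}$. The conjugate of $f:C_0\to\R\cup\{+\infty\}$ is
\[
f^*(\mu)=\sup_{e\in C_0}\,[\la\mu,e\ra-f(e)] .
\]

We keep the sign convention of \cite{WH}: $\mu=\mu_++\mu_-$, where $\mu_+\ge0$
and $\mu_-\le0$ are the restrictions of $\mu$ to a Borel set $H$ and to its
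complement (a Hahn decomposition). In integrals, $0\cdot\infty=0$. There are
continuous functions
\begin{equation}\label{eq:weights}
p_k:\R_+\to(0,1)\quad\text{with}\quad p_k\to\mathbf 1_H\quad
|\mu|\text{--almost everywhere.}
\end{equation}
To obtain them, approximate $\mathbf 1_H$ in $L^1(|\mu|)$ by continuous
functions, pass to an almost everywhere convergent subsequence
\cite[Theorems 3.14 and 3.12]{Rud}, and clip the $k$th term to $[1/k,1-1/k]$
for $k\ge2$.

\subsection{Fenchel duality on an affine set}

The following case of Fenchel's theorem is standard (see \cite{R74}). We
include the proof to show that the subspace need not be closed.

\begin{prop}\label{prop:fenchel}
Let $f=f_0+\iota_T$, where $f_0:C_0\to\R$ is convex and continuous and
$T\subseteq C_0$ is convex. If $e_0\in\inte T$ and $N$ is a linear subspace of
$C_0$ with annihilator $N^\perp\subseteq\mathbf M$, then
\[
\inf_{e_0+N}f=\max_{\mu\in N^\perp}\,[\la\mu,e_0\ra-f^*(\mu)] .
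\]
\end{prop}

\begin{Proof}
Call the infimum $m$. By the definition of $f^*$, no term on the right exceeds
$m$, so we may suppose that $m$ is finite. The epigraph of $f$ has nonempty
interior, and this interior misses $(e_0+N)\times\{m\}$. Separation gives
$(\mu,c)\ne(0,0)$ such that
\[
cy-\la\mu,e\ra\ge cm-\la\mu,e_0+h\ra
\qquad(e\in T,\ y\ge f(e),\ h\in N).
\]
Hence $\mu\in N^\perp$ and $c\ge0$. If $c=0$, then $\mu$ is maximised over $T$
at the interior point $e_0$, forcing $\mu=0$. We may therefore scale to $c=1$,
which gives $f^*(\mu)\le\la\mu,e_0\ra-m$.
\end{Proof}

\section{Problem Formulation}

\subsection{primal feasible set}\label{sec:feasible}

The plant $P$ is real-rational, of relative degree $\theta_p\ge0$. The
reference input $w$ has a real-rational Laplace transform $\hat w$, of relative
degree $\theta_w\ge1$. Put $\theta=\theta_p+\theta_w$ and
$\alpha=w(0)=w(0+)$. The \emph{interpolation points} are the zeros and poles of
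$P$, and the zeros of $\hat w$, in the closed right half-plane. As in
\cite{WH}, they are assumed simple, mutually distinct and off the imaginary
axis, with $\hat w$ finite at those which are zeros of $P$. For an
interpolation point $\zeta$, put $\beta_\zeta=\hat w(\zeta)$ if $\zeta$ is a
zero of $P$, and $\beta_\zeta=0$ otherwise.

The primal problem of \cite{WH} is to find $\inf_M f$ for a given cost $f$,
where
\[
M=\left\{e\in C_0\ \middle|\
\begin{array}{l}
\hat e\text{ is rational},\quad
\hat e(s)-\hat w(s)=O(s^{-\theta})\text{ as }s\to\infty,\\
\hat e(\zeta)=\beta_\zeta\text{ at every interpolation point }\zeta
\end{array}\right\}.
\]
This is the usual interpolation description of the decaying closed-loop error
signals, and we take it as the definition of the feasible set.

The set $M$ is nonempty. Indeed, seek $\hat e$ as a polynomial in $u=1/(s+1)$.
The conditions prescribe its first $\theta$ Taylor coefficients at $u=0$, the
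constant term being zero, and its values at finitely many other points. The
data are symmetric under conjugation, so Hermite interpolation gives a real
solution. The corresponding $e$ is a polynomial times $\ee^{-t}$.

\subsection{duality for the primal problem}

Let $E$ be the space of real signals $e^*(t)=\sum_\zeta c_\zeta\ee^{-\zeta t}$,
where $\zeta$ runs over the interpolation points and
$c_{\bar\zeta}=\overline{c_\zeta}$. Put
\[
\ell(e^*)=\sum_\zeta c_\zeta\beta_\zeta,
\qquad
\Lambda=\begin{cases}\{0\}&\text{if }\theta=1,\\ \R&\text{if }\theta>1.\end{cases}
\]
In the notation of \cite{WH}, $E=U\oplus V\oplus W$ and
$\ell(e^*)=\la\operatorname{Proj}_Ue^*,w\ra$.

\begin{prop}\label{prop:dual}
Let $f=f_0+\iota_T$, where $f_0:C_0\to\R$ is convex and continuous, $T$ is
convex, and $M\cap\inte T\ne\emptyset$. Then
\begin{equation}\label{eq:dual}
\inf_M f=\max_{e^*\in E,\ \lambda\in\Lambda}
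\,[\ell(e^*)+\alpha\lambda-f^*(e^*+\lambda\delta)] .
\end{equation}
\end{prop}

\begin{Proof}
Choose $e_0\in M\cap\inte T$. Let $Z$ be the space of $e\in C_0$ whose
transform is rational and $O(s^{-\theta})$ at infinity. Then $M=e_0+N$, where
$N$ is the common kernel in $Z$ of the functionals in $E$.

Let $\mu\in N^\perp$. Since $E$ is finite-dimensional, linear algebra gives
$e^*\in E$ such that $\nu=\mu-e^*$ vanishes on $Z$. In particular,
\[
\int t^{\theta-1}\ee^{-t}\,\ee^{-\sigma t}\,d\nu(t)=0\qquad(\sigma\ge0).
\]
A finite measure on $\R_+$ with zero Laplace transform is zero, so
$t^{\theta-1}\ee^{-t}\,d\nu(t)=0$. Thus $\mu=e^*+\lambda\delta$ with
$\lambda\in\Lambda$.

Conversely, every such measure takes the constant value
$\ell(e^*)+\alpha\lambda$ on $M$, and so lies in $N^\perp$. Here we use that,
for $\theta>1$, the initial value theorem gives $e(0)=\alpha$ on $M$. Now apply
Proposition~\ref{prop:fenchel}.
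\end{Proof}

For $\theta>1$, \cite{WH} writes \eqref{eq:dual} as an iterated maximum. The
inner maximum, over $\lambda$, is attained for each $e^*$: apply
Proposition~\ref{prop:fenchel} to $f-\la e^*,\cdot\,\ra$ and the subspace
$\{e\mid e(0)=0\}$.

\section{Dual Formulation}

It remains to calculate $f^*$. We consider costs
\begin{equation}\label{eq:cost}
f(e)=\sup_{t\ge0}F_t(e(t)),\qquad e\in C_0,
\end{equation}
under the four assumptions of \cite{WH}. The last three are imposed for every
$L\ge0$.
\begin{enumerate}
\item Each $F_t$ maps $\R$ into $[0,+\infty]$.
\item Each set $\{x\mid F_t(x)\le L\}$ is a nonempty closed interval. Its
endpoints $e^-_t(L)\le e^+_t(L)$ may be infinite, but
$\sup_te_t^-(L)<+\infty$ and $\inf_te_t^+(L)>-\infty$.
\item The set $D_L$ of points at which either map
$t\mapsto e^\pm_t(L)\in[-\infty,+\infty]$ is discontinuous is countable. At
these points the one-sided limits exist and, omitting left limits at $t=0$,
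\begin{equation}\label{eq:jump}
\max\{e^-_{t-}(L),e^-_t(L),e^-_{t+}(L)\}\le
\min\{e^+_{t-}(L),e^+_t(L),e^+_{t+}(L)\}.
\end{equation}
\item There is $t_0=t_0(L)\ge0$ such that $e^-_t(L)\le0\le e^+_t(L)$ for
$t\ge t_0$.
\end{enumerate}

\begin{remark}\rm
In \cite{WH}, condition \eqref{eq:jump} is written with the one-sided limits
only. The two forms agree under the usual convention that the value at a jump
equals one of these limits or lies between them. The value cannot be left
arbitrary. If $F_t$ is $\iota_{[0,1]}$ for $t<1$, $\iota_{\{2\}}$ for $t=1$ and
$\iota_{[-1,0]}$ for $t>1$, then $f\equiv+\infty$ and \eqref{eq:conj} below
fails at $\mu=0$. In fact \eqref{eq:jump} holds as soon as a single continuous
signal satisfies $f(e)\le L$.
\end{remark}

\subsection{The Conjugate of the Primal Objective}

\begin{thm}[Wenczel--Hill]\label{thm:main}
Let $f$ be given by \eqref{eq:cost} and satisfy assumptions 1--4. If
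$\mu\in\mathbf M$ has no atom in any of the sets $D_L$, then
\begin{equation}\label{eq:conj}
f^*(\mu)=\sup_{L\ge0}\left(\int e^+_t(L)\,d\mu_+(t)
+\int e^-_t(L)\,d\mu_-(t)-L\right).
\end{equation}
\end{thm}

Both integrals lie in $(-\infty,+\infty]$, by assumption 2. The proof is in
Appendix~A.

\begin{remark}\rm
The proof gives \eqref{eq:conj} for every $\mu\in\mathbf M$ if $e_t^-(L)$ and
$e_t^+(L)$ are replaced by the left and right sides of \eqref{eq:jump}. Since
it treats each level separately, it also covers \cite[Remark 4.1]{WH}. There
$F_t=F\ge0$ is independent of $t$, with closed intervals as sublevel sets, and
the supremum is taken over $L\ge F(0)$. These levels satisfy assumptions 2--4,
and at lower levels no $e\in C_0$ has $f(e)\le L$.
\end{remark}

\subsection{Duals for Overshoot and Undershoot}

Overshoot is the cost $f_{os}(e)=\sup_t(-e(t))_+$, with sublevel intervals
$[-L,+\infty)$. For $w\ge0$, undershoot is $f_{us}(e)=\sup_t(e(t)-w(t))_+$,
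with sublevel intervals $(-\infty,w(t)+L]$. Both are finite, convex and
continuous on $C_0$. Write $\OS$ and $\US$ for their infima over $M$.
Theorem~\ref{thm:main} gives
\[
f_{os}^*(\mu)=0\ \text{ if }\mu\le0,\ \|\mu\|\le1;
\qquad
f_{us}^*(\mu)=\int w\,d\mu\ \text{ if }\mu\ge0,\ \|\mu\|\le1,
\]
and the value $+\infty$ in all other cases. Since $e^*$ and $\delta$ are
mutually singular, Proposition~\ref{prop:dual} with $T=C_0$ yields
\begin{align}
\OS&=\max\{\ell(e^*)+\alpha\lambda\mid e^*\in E,\ \lambda\in\Lambda,\notag\\
&\hspace{9em} e^*\le0,\ \lambda\le0,\ \|e^*\|_1+|\lambda|\le1\},\label{eq:os}\\
\US&=\max\Big\{\ell(e^*)-\int_0^\infty we^*\,dt\ \Big|\ e^*\in E,\ e^*\ge0,\
\|e^*\|_1\le1\Big\}.\label{eq:us}
\end{align}
In \eqref{eq:us} the term $\alpha\lambda$ has cancelled against
$\int w\,d(\lambda\delta)$, so nothing is lost by taking $\lambda=0$. When
$\alpha\ge0$ we may take $\lambda=0$ in \eqref{eq:os} as well.

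\subsection{Overshoot/Undershoot and Pole/Zero Locations}

\begin{lem}\label{lem:mode}
Let $e^*=\sum c_\zeta\ee^{-\zeta t}\in E$ be nonzero, with $e^*\ge0$ or
$e^*\le0$. Then $\rho=\min\{\re\zeta\mid c_\zeta\ne0\}$ is itself an
interpolation point.
\end{lem}

\begin{Proof}
Suppose $e^*\ge0$, and put $c_s=0$ when $s$ is not an interpolation point. For
$\re s=\rho$,
\[
\epsilon\int_0^\infty e^*(t)\,\ee^{(s-\epsilon)t}\,dt
=\sum_{c_\zeta\ne0}\frac{\epsilon\,c_\zeta}{\zeta-s+\epsilon}
\longrightarrow c_s\qquad(\epsilon\downarrow0).
\]
The modulus of the left side is at most its value at $s=\rho$. Hence
$|c_s|\le c_\rho$ on the line $\re s=\rho$, and so $c_\rho>0$.
\end{Proof}

Let $\gamma$ be the least real interpolation point, or $+\infty$ if there is
none.

\begin{thm}\label{thm:poles}
Fix $w$. Let two plants satisfy the assumptions of Section~\ref{sec:feasible},
have the same $\gamma$, and have the same finite poles and the same finite
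zeros in $\{\re s\ge\gamma\}$.
\begin{enumerate}
\item[(i)] They have the same $\OS$ if $w(0+)\ge0$, or if both are strictly
proper, or if neither is.
\item[(ii)] They have the same $\US$ if $w\ge0$.
\end{enumerate}
\end{thm}

\begin{Proof}
By Lemma~\ref{lem:mode}, a signal $e^*$ feasible in \eqref{eq:os} or
\eqref{eq:us} contains only modes with $\re\zeta\ge\gamma$. The two plants
therefore have the same feasible signals, with the same values of $\ell$. This
proves (ii). In (i), either we may take $\lambda=0$, or the plants have the
same set $\Lambda$.
\end{Proof}

\begin{remark}\label{rem:sign}\rm
This is \cite[Theorem 4.5]{WH}, where $w$ is assumed minimum-phase and the
proviso in (i) is absent. A proviso is necessary. For $w\equiv-1$, the plants
$1$ and $1/(s+1)$ have no interpolation points, yet \eqref{eq:os} gives $\OS=0$
for the first and $\OS=1$ for the second. The reason is that strict properness
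forces $e(0)=-1$.
\end{remark}

\section{Conclusions}

The dual formulation of \cite{WH} follows from two short calculations. The
annihilator of the feasible directions is found from uniqueness of the Laplace
transform, without describing the closure of the feasible set. The conjugate of
the cost is found from the signals \eqref{eq:signal} below, which handle jumps,
touching bounds and decay at infinity together.

\section{Appendix A: Proof of Theorem~\ref{thm:main}}

Since $f\ge0$, we have
$f^*(\mu)=\sup_{L\ge0}\big(\sup_{f(e)\le L}\la\mu,e\ra-L\big)$. Fix $L$, and
for every $t\ge0$ let $a(t)\le b(t)$ be the left and right sides of
\eqref{eq:jump}. These Borel functions agree with $e^-_t(L)$ and $e^+_t(L)$
outside the countable, $|\mu|$--null set $D_L$. A signal $e\in C_0$, being
continuous, satisfies $f(e)\le L$ exactly when $a\le e\le b$. So it suffices to
prove that
\begin{equation}\label{eq:support}
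\sup\{\la\mu,e\ra\mid e\in C_0,\ a\le e\le b\}
=\int b\,d\mu_++\int a\,d\mu_- .
\end{equation}
We do this for arbitrary $\mu\in\mathbf M$. The inequality $\le$ is immediate.

\medskip\noindent\emph{The signals.}
Let $d^-(t,x)$ and $d^+(t,x)$ be the Euclidean distances from
$(t,x)\in\R_+\times\R$ to the subsets
\[
\{(s,y)\mid y\le e_s^-(L)\}\qquad\text{and}\qquad\{(s,y)\mid y\ge e_s^+(L)\}
\]
of $\R_+\times\R$, the distance to an empty set being read as $1$. They are
continuous, and the definition of $a$ and $b$ gives
\begin{equation}\label{eq:zeros}
d^-(t,x)=0\iff x\le a(t),\qquad d^+(t,x)=0\iff x\ge b(t).
\end{equation}

By assumption 2 there is $R\ge0$ with $a\le R$ and $b\ge-R$. Fix an integer
$n\ge t_0+R$ and put $r(t)=(n-t)_+$. The interval $[-r(t),r(t)]$ meets
$[a(t),b(t)]$ for every $t$: for $t\le t_0$ because $r(t)\ge R$, and for
$t>t_0$ because both contain $0$. The intersection has endpoints
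\[
a_n=\max\{a,-r\},\qquad b_n=\min\{b,r\}.
\]
For a continuous weight $p:\R_+\to(0,1)$, define (with $0/0=0$)
\begin{equation}\label{eq:signal}
e_p(t)=\frac12\int_{-r(t)}^{r(t)}\psi_p(t,x)\,dx,
\qquad
\psi_p=\frac{p\,d^+-(1-p)\,d^-}{p\,d^++(1-p)\,d^-}\,.
\end{equation}

\medskip\noindent\emph{They are feasible.}
We have $|\psi_p|\le1$, and $\psi_p$ is jointly continuous wherever its
denominator is nonzero. By \eqref{eq:zeros} and $a\le b$, this excludes at most
one $x$ for each $t$. Bounded convergence therefore shows that $e_p$ is
continuous. It vanishes for $t\ge n$, so $e_p\in C_0$. Again by
\eqref{eq:zeros}, $\psi_p=1$ for $x<a(t)$ and $\psi_p=-1$ for $x>b(t)$. Hence
\begin{equation}\label{eq:between}
e_p(t)=\frac{a_n(t)+b_n(t)}2+\frac12\int_{a_n(t)}^{b_n(t)}\psi_p(t,x)\,dx
\ \in\ [a_n(t),b_n(t)],
\end{equation}
and in particular $a\le e_p\le b$.

\medskip\noindent\emph{They approach the supremum.}
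Take the weights $p_k$ of \eqref{eq:weights}. For $a(t)<x<b(t)$ both distances
are positive, so $\psi_{p_k}(t,x)$ tends to $1$ if $p_k(t)\to1$ and to $-1$ if
$p_k(t)\to0$. By \eqref{eq:between} and bounded convergence, $e_{p_k}\to b_n$
almost everywhere for $\mu_+$, and $e_{p_k}\to a_n$ almost everywhere for
$\mu_-$. Since $|e_{p_k}|\le n$, the supremum in \eqref{eq:support} is at least
\[
\lim_{k\to\infty}\la\mu,e_{p_k}\ra=\int b_n\,d\mu_++\int a_n\,d\mu_- .
\]
Finally let $n\to\infty$. Then $-R\le b_n\uparrow b$ and
$R\ge a_n\downarrow a$, so monotone convergence gives \eqref{eq:support}.
\hfill$\Box$

\end{document}
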